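# UNIFORM CONVERGENCE OF SEQUENTIAL MONTE CARLO MINIMIZATION WITH AN ASYMPTOTICALLY OPTIMAL NUMBER OF PARTICLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sequential Monte Carlo minimization (SMCM) uses a cloud of particles to follow the minimizers of a time-varying cost. Míguez (2008) proved that sufficiently large clouds approach these minimizers over a finite horizon. We obtain a guarantee over an infinite horizon with a fixed number of particles, and we determine how many are needed. We assume that the minimizers in $\mathbb R^n$ are predicted to within $A$ by maps that expand errors by at most a factor $L$. We also assume that the points competing in cost with a ball of radius $r$ around the minimizer fit in $K$ balls of radius $\kappa r$. The costs may be nonconvex and the dynamics unstable.

Under independent sampling, the least worst-case number of particles that gives accuracy $\varepsilon$ with probability $1-\delta$, at each time after a transient, is $(1+o(1))K(A/\varepsilon)^n\ln(1/\delta)$ as $\varepsilon\to0$. When particles may be placed freely, the least number is $K(A/\varepsilon+\kappa L)^n$ up to a factor $C^n\log\kappa$, for the maximum norm, $L\ge2$, $\kappa\ge6$ and $\delta\le1/2$. The transient is logarithmic in the initial error, which need not be known. With no condition on the costs, no fixed number of particles suffices.

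## 1. INTRODUCTION

Suppose that a hidden signal $\mathbf x_t\in\mathbb R^n$ and its observations obey

$$\mathbf x_t=f(\mathbf x_{t-1},\mathbf u_t),\qquad \mathbf y_t=g(\mathbf x_t,\mathbf m_t),\tag{1}$$

and that the laws of the noise terms $\mathbf u_t$ and $\mathbf m_t$ are unknown. One can then estimate $\mathbf x_t$ by a minimizer $\mathbf x_{t,o}$ of a marginal cost $c_t(\mathbf x)=c(\mathbf x,\mathbf y_t)$. SMCM algorithms, which originate in the work of Míguez, Bugallo and Djurić [8], search for these minimizers by selecting and propagating particles $\mathbf x_t^{(1)},\dots,\mathbf x_t^{(M)}$. Their accuracy is measured by

$$e_t\triangleq\min_k\|\mathbf x_t^{(k)}-\mathbf x_{t,o}\|.\tag{2}$$

Our starting point is Proposition 2 of Míguez [6]. It assumes that the minimizers can be predicted with bounded error. On any finite time interval, it then provides sampling densities and particle numbers for which, with high probability, $e_t$ is at most $\varepsilon$ plus a decreasing transient. The particle numbers are not quantified. The proof samples from ever larger sets, so it gives no guarantee for a tracker that runs indefinitely on a fixed budget.

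The journal paper [7] proves asymptotic convergence for a broader class of costs. Míguez, Crisan and Djurić [9] prove almost sure convergence to a maximum a posteriori sequence of given length, and bound the number of particles for a given accuracy. The optimizer in [1] comes with rates, but its objective is static. Derivative-free methods for time-varying objectives have tracking guarantees under strong convexity [5] and stationarity guarantees without convexity [12]. To our knowledge, the number of particles needed to track a global minimizer indefinitely on an unbounded space has not been determined.

In this paper we determine it under a covering condition on the sublevel sets of the costs. Proposition 2 gives an explicit error bound, uniform in time, for an algorithm that uses the costs only to rank its particles. Proposition 3 gives lower bounds for all algorithms that access the costs through their values at the particles. It also shows that the covering condition, which is absent from [6], cannot simply be dropped. Proposition 4 combines these bounds into the particle counts stated in the abstract. For arbitrary costs, our algorithm retains the finite-horizon conclusion of [6], with distances measured in a norm.

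Several ingredients come from elsewhere. Mixtures of uniform densities on balls are used in [6]. The covering condition is modelled on the near-optimality dimension of static optimization [10], and our selection rule is a form of clearing [11]. Enlarging and shrinking a search region is the zooming strategy of quantized control [2], and our threshold in $L$ is analogous to the data-rate theorem [13]. The factor $\ln(1/\delta)$ is classical for a single round of random search [3].

Section 2 describes the algorithm and Section 3 states the results. Section 4 works out an example and Section 5 concludes. The propositions are proved in the appendices.

## 2. SEQUENTIAL MONTE CARLO MINIMIZATION

Fix a norm on $\mathbb R^n$ and write $\mathscr B(\mathbf x,r)$ for its closed balls. The algorithm uses prediction maps $a_t:\mathbb R^n\to\mathbb R^n$ and constants $A>0$, $L\ge1$, $K\in\mathbb N$, $\kappa\ge1$, $b\ge0$, whose meaning is given in Section 3.1. For a tuning parameter $q\ge3$, set

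$$\Lambda=(2\kappa+1)L,\quad \bar A=A+2Lb,\quad \eta=\frac1{2\Lambda q^2},\quad \nu=\lceil\log_q(L+1)\rceil,\quad R_i=\frac{q^i\bar A}{1-1/q}.\tag{3}$$

Let $\mathcal G$ be a maximal subset of $\mathscr B(\mathbf 0,1)$ with pairwise distances greater than $\eta$. Every point of the unit ball is within $\eta$ of $\mathcal G$, and comparing volumes gives $|\mathcal G|\le(3/\eta)^n$.

A *frame* $F$ consists of centres $\mathbf w_1,\dots,\mathbf w_K$ and an integer *level* $i\ge0$. With it we associate:

- the *region* $\bigcup_j\mathscr B(\mathbf w_j,R_i)$;
- the *test balls* $\mathscr B(\mathbf w_j+R_i\mathbf g,\eta R_i)$, for $j\le K$ and $\mathbf g\in\mathcal G$;
- the probability density function (pdf) $\pi_F$, which is the equally weighted mixture of the uniform pdf's on the balls $\mathscr B(\mathbf w_j,(1+\eta)R_i)$.

*Selection at resolution $r$* scans the particles in order of increasing $c_t$, with ties broken by index. A particle is kept if it is farther than $2(\kappa r+b)$ from every particle already kept. The first $K$ particles kept are the *survivors*. If there are fewer than $K$, the last one is repeated.

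The algorithm maintains two frames, a *tracker* $F_t$ and a *scout* $F_t'$. It also computes the open-loop prediction $\mathbf o_1=\mathbf 0$, $\mathbf o_{t+1}=a_t(\mathbf o_t)$. Let $\rho_0$ be a fixed pdf that is positive everywhere.

1. **Initialization.** The tracker $F_1$ has level $0$ and all its centres at $\mathbf o_1$.

2. **Recursive step**, for $t=1,2,\dots$

   (a) **Launch.** If $t\in\{1,12\nu,(12\nu)^2,\dots\}$, reset the scout to level $2\nu t$ with all its centres at $\mathbf o_t$.

   (b) **Sampling.** Draw $M$ independent particles from
   $$\rho_t=(1-2/q)\,\pi_{F_t}+q^{-1}\pi_{F_t'}+q^{-1}\rho_0.\tag{4}$$
   Call step $t$ *dense* if every test ball of both frames contains a particle.

   (c) **Selection and propagation.** Update each frame as follows, where $i$ is its level. If the step is dense, select among all $M$ particles at resolution $2\eta R_i$. The new centres are the images of the survivors under $a_t$, and the new level is $\max\{i-1,0\}$. If the step is not dense, the new centres are $a_t(\mathbf w_1),\dots,a_t(\mathbf w_K)$ and the new level is $i+\nu$.

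As in [6], the particles are conditionally independent draws from a mixture. Unlike the recursion in [6], this one carries auxiliary state, so it can postpone selection when a sample has gaps.

We also use a *deterministic variant* for a given accuracy $\varepsilon$. Let $N(s)$ be the least number of balls of radius $s$ that cover the unit ball. In step (b), take as particles the centres of all test balls, together with the centres of $N(\varepsilon/R_0)$ balls of radius $\varepsilon$ covering $\mathscr B(\mathbf w_j,R_0)$ for each tracker centre $\mathbf w_j$. Every step is then dense.

## 3. CONVERGENCE OF THE MARGINAL COSTS

### 3.1 Preliminary definitions and results

The observations are fixed, $c_t$ and $a_t$ are Borel functions, and $\{\mathbf x_{t,o}\}_{t\ge1}$ is a sequence of global minimizers, which need not be unique.

**Assumption 1** *For all $t$ and $\mathbf x$, $\ \|a_t(\mathbf x)-\mathbf x_{t+1,o}\|\le L\|\mathbf x-\mathbf x_{t,o}\|+A$.*

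This is a time-uniform form of the hypotheses of [6]. It holds if the prediction errors $\|a_t(\mathbf x_{t,o})-\mathbf x_{t+1,o}\|$ are at most $A$ and the $a_t$ are $L$-Lipschitz. The Lipschitz property can be weakened to $\|a_t(\mathbf x)-a_t(\mathbf x')\|\le L$ for $\|\mathbf x-\mathbf x'\|\le1$. Subdividing a segment then gives Assumption 1 with $A+L$ in place of $A$.

**Assumption 2** *For all $t$ and $r>0$, the set*

$$\mathscr S_t(r)\triangleq\Big\{\mathbf x:\ c_t(\mathbf x)\le\sup_{\mathscr B(\mathbf x_{t,o},r)}c_t\Big\}\tag{5}$$

*can be covered by $K$ balls of radius $\kappa r+b$.*

The covering balls may lie anywhere. No continuity is required, and the cost values at different times need not be related. For example, suppose that $s>0$, $0<\alpha_1\le\alpha_2$ and

$$\alpha_1\operatorname{dist}(\mathbf x,\mathscr Z_t)^s\le c_t(\mathbf x)-c_t(\mathbf x_{t,o})\le\alpha_2\|\mathbf x-\mathbf x_{t,o}\|^s$$

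for sets $\mathscr Z_t$ of at most $K$ points. Then Assumption 2 holds with $\kappa=(\alpha_2/\alpha_1)^{1/s}$ and $b=0$, however many local minima there are.

The following result allows us to discard all but $K$ particles.

**Proposition 1** *Let Assumptions 1 and 2 hold. If $e_t\le r$, then selection at resolution $r$ yields a survivor $\mathbf s$ with*

$$\|a_t(\mathbf s)-\mathbf x_{t+1,o}\|\le\Lambda r+\bar A.\tag{6}$$

The proof is in Appendix A.

### 3.2 Uniform convergence

**Proposition 2** *Let Assumptions 1 and 2 hold, and let $\|\mathbf x_{1,o}\|\le D$ with $D>0$. Define*

$$t_0=144\,\nu\max\{\nu,\log_q(D/R_0)\},\qquad p=2K\Big(\frac3\eta\Big)^n\exp\Big\{-\frac{M}{qK}\Big(\frac\eta2\Big)^n\Big\}.\tag{7}$$

*(i) For all $M\ge1$, $\varepsilon>0$ and $t\ge t_0$, the algorithm of Section 2 satisfies*

$$\operatorname{Prob}\{e_t>\varepsilon\}\le\exp\Big\{-\Big(1-\frac2q\Big)^{n+1}\frac{M\varepsilon^n}{K\bar A^n}\Big\}+34Lp+2^{-t/(72\nu)}.\tag{8}$$

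*(ii) The deterministic variant uses at most $2K(3/\eta)^n+KN(\varepsilon/R_0)$ particles per step and satisfies $e_t\le\varepsilon$ for all $t\ge t_0$.*

Appendix B contains the proof. A frame whose region contains the minimizer keeps this property under every update. The scout eventually acquires the property and passes it to the tracker. A drift inequality then shows that the tracker is at level $0$ with high probability at every time. Four consequences are worth recording.

- **Explicit budget.** With $q=3$, the right-hand side of (8) is at most $\delta\in(0,1)$ whenever $t\ge72\nu\log_2(3/\delta)$ and
$$M\ge3^{n+1}K\Big(\frac{\bar A}\varepsilon\Big)^n\ln\frac3\delta+3K(36\Lambda)^n\ln\frac{204LK(54\Lambda)^n}{\delta}.$$
This guarantee holds at each time separately, whereas (ii) holds at all times $t\ge t_0$ simultaneously. Gerber [4] studies the same distinction for random and quasi-random particle filters.

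- **Arbitrary costs.** Without either assumption, (4) gives $\operatorname{Prob}\{e_t>\varepsilon\}\le(1-q^{-1}\int_{\mathscr B(\mathbf x_{t,o},\varepsilon)}\rho_0)^M$. This tends to zero on any finite horizon, which recovers the conclusion of [6, Proposition 2].

- **Cost of the estimates.** Suppose that $c_t(\mathbf x)-c_t(\mathbf x_{t,o})\le\omega(\|\mathbf x-\mathbf x_{t,o}\|)$ with $\omega$ nondecreasing. The lowest-cost particle then has excess cost at most $\omega(e_t)$. Consider the overall cost $\sum_{s\le t}\lambda^{t-s}c_s(\mathbf x_s)$ with $0\le\lambda<1$. In case (ii), its excess along the lowest-cost particles has upper limit at most $\omega(\varepsilon)/(1-\lambda)$.

- **Unknown constants.** The proof of (i) uses only lower bounds on $\rho_t$. Run copies $i=1,\dots,M$ of the algorithm, with $q=3$ and $A=L=K=\kappa=b=i$, on a common cloud drawn from their mixture with weights proportional to $2^{-i}$. Once $i\le M$ exceeds the true constants, (8) holds for copy $i$ with $2^{-i}M$ in place of $M$. The time-uniform rate $M^{-1/n}$ is therefore attained without knowing the constants, at the price of a problem-dependent factor.

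### 3.3 Optimality

A *query algorithm* chooses its particles at time $t$ as a measurable function of a random seed and the cost values at its earlier particles. It may know the maps $a_t$ and all the constants. We call it *independent* if its particles are conditionally independent and identically distributed given the past.

Let $\mathcal C(D)$ be the class of problems $\{a_t,c_t,\mathbf x_{t,o}\}_{t\ge1}$ that satisfy $\|\mathbf x_{1,o}\|\le D$ and Assumptions 1 and 2 with $b=0$.

**Proposition 3** *Fix a query algorithm with $M$ particles per step, a time $t\ge2$ and $\varepsilon,D>0$.*

*(i) Let $D\ge3KA$ and $\theta=\varepsilon^n/(KA^n)$. Some problem in $\mathcal C(D)$ has $\operatorname{Prob}\{e_t\le\varepsilon\}\le M\theta$. If the algorithm is independent and $\theta\le1$, some problem in $\mathcal C(D)$ has $\operatorname{Prob}\{e_t>\varepsilon\}\ge(1-\theta)^M$.*

*(ii) Take the maximum norm, $\kappa\ge6$ and any $\mu\ge2$. Some problem in $\mathcal C(D)$ has*

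$$\operatorname{Prob}\Big\{e_t\le\frac{D}{5K\kappa L}\Big(\frac{\sqrt2L}{\mu}\Big)^t\Big\}\le12(\log_2\kappa)\,\frac MK\Big(\frac{36}{\kappa\mu}\Big)^n.\tag{9}$$

*(iii) Drop Assumption 2 and allow deterministic particle numbers $M_s$ that vary with time. Let $D_1=D$ and $D_{s+1}=LD_s+A$. For every $\gamma>0$, some problem with $\|\mathbf x_{1,o}\|\le D$, continuous costs and unique minimizers satisfies Assumption 1 and has $\operatorname{Prob}\{e_t\le\varepsilon\}\le M_t(\varepsilon/D_t)^n+\gamma$.*

See Appendix C. By (iii), Assumption 1 alone forces $M_t$ to grow at least like $t^n$, and like $L^{nt}$ if $L>1$. By (ii) with $\mu=L\ge2$, too few particles lead to an exponentially growing error.

These bounds also apply to the excess cost. The particles at time $t$ are chosen before $c_t$ is evaluated, so $c_t$ can be replaced by $\|\mathbf x-\mathbf x_{t,o}\|$, whose least value on the cloud is $e_t$.

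Let $M^*(\varepsilon,\delta)$ be the least $M$ for which some query algorithm has the following property: for every $D$ there is a time $t_1$ such that $\operatorname{Prob}\{e_t>\varepsilon\}\le\delta$ for all $t\ge t_1$ and all problems in $\mathcal C(D)$. Define $M^*_{\rm ind}(\varepsilon,\delta)$ in the same way over independent algorithms.

**Proposition 4** *(i) For every norm and fixed $\delta\in(0,1)$,*

$$M^*_{\rm ind}(\varepsilon,\delta)=(1+o(1))\,K(A/\varepsilon)^n\ln(1/\delta)\qquad(\varepsilon\to0).\tag{10}$$

*(ii) For the maximum norm, $M^*(\varepsilon,0)=(1+o(1))K(A/\varepsilon)^n$ as $\varepsilon\to0$.*

*(iii) Take the maximum norm, $\kappa\ge6$ and $L\ge2$. For all $\varepsilon>0$ and $\delta\in[0,1)$, with $H=A/\varepsilon+\kappa L$,*

$$\frac{(1-\delta)K}{12\log_2\kappa}\Big(\frac H{37}\Big)^n\le M^*(\varepsilon,\delta)\le3K(162H)^n.\tag{11}$$

The proof is in Appendix D. The constants $L$ and $\kappa$ thus set a threshold for tracking to be possible, but do not affect the leading term at high accuracy.

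The transient also has the right order. Put $m=(M/K)^{1/n}$ and $q=m^{1/6}$. As $M\to\infty$ we have $p\to0$, and eventually $\nu=1$ and $t_0=144\max\{1,6\log_m(D/R_0)\}$. Conversely, for the maximum norm, $\kappa\ge6$ and $m\ge1$, take $\mu=864m$ in (9). The worst-case probability of $e_t\le\varepsilon$ is then at most $1/2$ for every $t\ge2$ with $(864m)^t\le D/(5K\kappa L\varepsilon)$. In this setting, the order $\log D/\log m$ as $D\to\infty$ cannot be improved.

## 4. EXAMPLE

We give an analytical example in the maximum norm. Let

$$\mathbf x_t=f(\mathbf x_{t-1})+\mathbf u_t,\qquad\mathbf y_t=g(\mathbf x_t)+\mathbf m_t,\qquad g_i(\mathbf x)=|x_i|+\beta\sin|x_i|,\tag{12}$$

where $f$ is $L$-Lipschitz, $\beta>1$, $\|\mathbf u_t\|\le U$ and $\|\mathbf m_t\|\le\sigma$. Take $a_t=f$ and $c_t(\mathbf x)=\|\mathbf y_t-g(\mathbf x)\|$. The sensors lose all signs and are not monotone, and the state may grow exponentially.

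Write $|\mathbf x|$ for the vector of absolute values and put $V=2\beta+\sigma$. The cost $c_t(\mathbf x)$ differs from $\big\||\mathbf x|-|\mathbf x_t|\big\|$ by at most $V$. It is continuous, coercive and invariant under sign changes, and $c_t(\mathbf x_t)\le V$. Hence it has a minimizer with $\|\mathbf x_{t,o}-\mathbf x_t\|\le2V$, and Assumption 1 holds with $A=U+2(L+1)V$.

On $\mathscr B(\mathbf x_{t,o},r)$ the cost is at most $r+3V$. Every point of $\mathscr S_t(r)$ is therefore within $r+4V$ of one of the $2^n$ sign reflections of $\mathbf x_t$. Assumption 2 holds with $K=2^n$, $\kappa=1$ and $b=4V$, so Proposition 2 applies to every admissible noise sequence.

A fixed Gaussian propagation kernel fails on this model, whatever the selection rule and the fixed number $M$. Take $n=1$, $f(x)=Lx$ with $L>1$, and $x_t=y_t=x_{t,o}=0$. Let each new particle be $L$ times a previous particle plus an independent Gaussian variable $\xi$ with mean zero and fixed positive variance. Then

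$$e_{t+1}\ge Le_t-\max_k|\xi_{t+1}^{(k)}|.$$

Put $L'=(L+1)/2$ and choose $R$ with $M\sum_{j\ge0}\operatorname{Prob}\{|\xi|>(L-L')R(L')^j\}\le1/2$. If $e_t\ge R$, then with conditional probability at least $1/2$ we have $e_{t+j}\ge R(L')^j$ for all $j$. From any configuration, $e_{t+1}\ge R$ has probability at least $\operatorname{Prob}\{|\xi|\ge R\}^M$. The conditional probability of divergence is thus bounded away from zero at all times, and Lévy's zero–one law gives $e_t\to\infty$ almost surely. Similar escapes are known for particle filters with unstable signals; see the discussion in [14].

## 5. CONCLUSIONS

Under Assumptions 1 and 2, an SMCM algorithm with a fixed number of particles tracks the marginal-cost minimizers indefinitely from any initial error. For $b=0$ and independent sampling, its particle count is asymptotically optimal, including the leading constant.

Some limitations remain. The bounds in (11) differ by a factor of order $C^n\log\kappa$ for fixed $\delta$, and the threshold lower bound uses the maximum norm and discontinuous costs. Assumption 1 requires uniformly bounded prediction errors, which generally excludes Gaussian noise over an infinite horizon.

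## A. PROOF OF PROPOSITION 1

Let $\mathbf x_*$ be a particle within $r$ of $\mathbf x_{t,o}$. It lies in $\mathscr S_t(r)$, and so does every particle scanned before it. The particles kept up to and including its turn are pairwise more than $2(\kappa r+b)$ apart. Each covering ball of Assumption 2 contains at most one of them. There are thus at most $K$ of them, and all are survivors.

Either $\mathbf x_*$ is kept, or it is within $2(\kappa r+b)$ of a particle kept earlier. In both cases some survivor satisfies $\|\mathbf s-\mathbf x_{t,o}\|\le(2\kappa+1)r+2b$. Assumption 1 gives (6). $\square$

## B. PROOF OF PROPOSITION 2

Call a frame *valid* at time $s$ if its region contains $\mathbf x_{s,o}$.

**Part 1: updates preserve validity.** By (3), for every $i\ge0$,

$$2\eta\Lambda R_i+\bar A=q^{-2}R_i+(1-1/q)R_0\le R_{\max\{i-1,0\}}.$$

Proposition 1 therefore yields the following fact.

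$(\ast)$ *If step $s$ is dense and $e_s\le2\eta R_i$, then any frame of level $i$ is updated to a valid frame, whether or not it was valid before.*

Now consider a valid frame of level $i$. The point $\mathbf x_{s,o}$ lies in one of its test balls. If the step is dense, then $e_s\le2\eta R_i$ and $(\ast)$ applies. If the step is not dense, Assumption 1 places $\mathbf x_{s+1,o}$ within

$$LR_i+A\le(L+1)R_i\le R_{i+\nu}$$

of some $a_s(\mathbf w_j)$. In both cases the updated frame is valid.

**Part 2: acquisition.** Put $d_s=\max\{R_0,\|\mathbf o_s-\mathbf x_{s,o}\|\}$. Assumption 1 gives $d_{s+1}\le(L+1)d_s\le q^\nu d_s$, so $d_s\le q^{\nu s}\max\{R_0,D\}$. A scout launched at time $T$ has radius $q^{2\nu T}R_0$. It is therefore valid if $\nu T\ge\log_q(D/R_0)$.

Fix $t\ge t_0$. Let $T$ be the largest launch time with $12\nu T\le t$, which exists because $t\ge144\nu^2$. Then

$$T>t/(144\nu^2).\tag{13}$$

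By (7), the scout launched at $T$ is valid. By Part 1 it is still valid at $S=12\nu T-1$, the last time before the next launch.

Suppose that its level at time $S$ is $0$ and that step $S$ is dense. Then $e_S\le2\eta R_0\le2\eta R_i$ for every $i$. By $(\ast)$, the tracker is valid at time $S+1\le t$, and hence at time $t$.

**Part 3: the levels.** Every test ball has $\rho_s$-mass at least

$$\frac1{qK}\Big(\frac\eta{1+\eta}\Big)^n\ge\frac1{qK}\Big(\frac\eta2\Big)^n,$$

and there are at most $2K(3/\eta)^n$ test balls. Given the past, a step thus fails to be dense with probability at most $p$.

We may assume $34Lp<1$, since (8) is trivial otherwise. As $2^\nu\le2(L+1)\le4L$, the number $p'=2^\nu p$ satisfies $p'\le4Lp<1/4$.

Let $i_s$ be the level of a frame and $Y_s=2^{i_s}-1$. A dense step gives $Y_{s+1}\le Y_s/2$, and any other step gives $Y_{s+1}\le2^\nu(Y_s+1)$. Unless the frame is relaunched,

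$$E[Y_{s+1}\mid\text{past}]\le\tfrac12Y_s+p'(Y_s+1)\le\tfrac34Y_s+p'.$$

Iterating and using Markov's inequality, after $k$ updates from a deterministic level $i$ we have

$$\operatorname{Prob}\{\text{level}>0\}\le(3/4)^k2^i+4p'.\tag{14}$$

For the tracker the first term can be omitted, because $Y_1=0$.

Between times $T$ and $S$, the scout starts at level $2\nu T$ and is updated $(12\nu-1)T-1\ge10\nu T$ times. Since $(3/4)^5<1/4$, (13) and (14) show that its level at time $S$ is positive with probability at most

$$2^{-2\nu T}+4p'\le2^{-t/(72\nu)}+4p'.$$

**Part 4: the error.** Let $\mathcal E$ be the event that the tracker is valid and has level $0$ at time $t$. It is determined before the particles at time $t$ are drawn. By Parts 2 and 3,

$$\operatorname{Prob}\{\mathcal E^c\}\le2^{-t/(72\nu)}+8p'+p.\tag{15}$$

On $\mathcal E$, and for $\varepsilon\le\eta R_0$, the ball $\mathscr B(\mathbf x_{t,o},\varepsilon)$ lies inside some tracker ball $\mathscr B(\mathbf w_j,(1+\eta)R_0)$. Its $\rho_t$-mass is at least

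$$\frac{1-2/q}{K}\Big(\frac{\varepsilon}{(1+\eta)R_0}\Big)^n\ge\Big(1-\frac2q\Big)^{n+1}\frac{\varepsilon^n}{K\bar A^n},\tag{16}$$

because $\eta\le1/q$ implies $(1-1/q)/(1+\eta)\ge1-2/q$. The conditional probability that all particles miss this ball is at most the first term of (8).

For $\varepsilon>\eta R_0$, use the left-hand side of (16) at radius $\eta R_0$. It bounds the conditional probability of a miss by $p$. Adding (15) and using $8p'+2p\le34Lp$ proves (i).

In the deterministic variant all steps are dense. The tracker always has level $0$, and the scout has level $0$ at time $S$. By Part 2 the tracker is valid at time $t$. Every point of its region is within $\varepsilon$ of a particle, which proves (ii). $\square$

## C. PROOF OF PROPOSITION 3

In each part we draw a problem at random, independently of the seed and with nonrandom maps $a_s$. A bound on the averaged probability then holds for at least one problem.

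**Part (i).** Let $a_s$ be the identity and $\mathbf v_j=3jA\mathbf e$ for $j=1,\dots,K$, where $\|\mathbf e\|=1$. Draw independently a uniform index $J\le K$ and a uniform point $\boldsymbol\xi$ of the unit ball.

- For $s<t$, put $\mathbf x_{s,o}=\mathbf v_J$ and $c_s(\mathbf x)=\min_j\|\mathbf x-\mathbf v_j\|$.
- For $s\ge t$, put $\mathbf x_{s,o}=\mathbf v_J+A\boldsymbol\xi$ and $c_s(\mathbf x)=\|\mathbf x-\mathbf x_{s,o}\|$.

These problems belong to $\mathcal C(D)$. The point $\mathbf x_{t,o}$ is uniform on $K$ disjoint balls of radius $A$ and is independent of the particles at time $t$. Each particle is therefore within $\varepsilon$ of it with probability at most $\theta$, which gives the first bound.

For an independent algorithm, let $X$ be the mass that its sampling law at time $t$ assigns to $\mathscr B(\mathbf x_{t,o},\varepsilon)$. Then $EX\le\theta$, and Jensen's inequality gives $\operatorname{Prob}\{e_t>\varepsilon\}=E(1-X)^M\ge(1-\theta)^M$.

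**Part (ii).** *The problems.* Set

$$P=\lfloor\log_2\mu\rfloor-1\ge0,\qquad G=\lfloor\log_2(2\kappa/3)\rfloor\ge2,\qquad\Delta=D/(5KL),$$

so that $\mu/4<2^P\le\mu/2$ and $\kappa/3<2^G\le2\kappa/3$.

For $i\in\mathbb Z$, let $Q_i(\mathbf z)$ be the half-open dyadic cube of side $2^{-i}$ containing $\mathbf z$. Let $Q_i^+(\mathbf z)$ be its union with its $3^n-1$ neighbours. The sets $Q_i^+(\mathbf z)$ decrease as $i$ grows. Each contains $\mathscr B(\mathbf z,2^{-i})$ and lies in a ball of radius $\frac32 2^{-i}$. Define

$$\phi_{s,\mathbf z}(\mathbf x)=\inf\{2^{-i}:\ i\in Ps+G\mathbb Z,\ \mathbf x\in Q_i^+(\mathbf z)\}.$$

Draw independent points $\mathbf z_j$, uniform on $(4j,0,\dots,0)+[0,1)^n$ for $j\le K$, and an independent uniform index $J$. Put

$$a_s(\mathbf x)=L\mathbf x,\qquad\mathbf x_{s,o}=\Delta L^s\mathbf z_J,\qquad c_s(\mathbf x)=\min_j\phi_{s,\mathbf z_j}\big(\mathbf x/(\Delta L^s)\big).$$

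Assumption 1 holds, $\|\mathbf x_{1,o}\|\le D$ and $c_s(\mathbf x_{s,o})=0$. From now on we divide all positions at time $s$ by $\Delta L^s$.

Given $r>0$, choose $i\in Ps+G\mathbb Z$ with $2^{-i-G}<r\le2^{-i}$. The cost is at most $2^{-i}$ on $\mathscr B(\mathbf z_J,r)$, and its sublevel set at $2^{-i}$ is $\bigcup_jQ_i^+(\mathbf z_j)$. Since $\frac32 2^{-i}<\frac32 2^Gr\le\kappa r$, Assumption 2 holds with $b=0$.

*Transcripts.* Fix the seed and put $\ell_j(0)=0$. For $s\ge1$, let $k_j(s)$ be the largest $k\ge1$ such that $Q^+_{\ell_j(s-1)+P+Gk}(\mathbf z_j)$ contains a particle at time $s$. Put $k_j(s)=0$ if there is no such $k$. Define

$$\ell_j(s)=\ell_j(s-1)+P+Gk_j(s).$$

Then $\ell_j(s)\in Ps+G\mathbb Z$, and

$$Q^+_{\ell_j(s)+G}(\mathbf z_j)\ \text{ contains no particle at time }s.\tag{17}$$

By (17), the cube $Q_{\ell_j(s)}(\mathbf z_j)$ determines $\phi_{s,\mathbf z_j}$ at every particle of time $s$.

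The *transcript* up to time $s$ lists the pairs $\big(k_j(s'),Q_{\ell_j(s')}(\mathbf z_j)\big)$ for $j\le K$ and $s'\le s$. By induction, it determines all observed costs and hence the particles at time $s+1$. There are countably many transcripts with finite entries, so they generate countably many particle positions. Almost surely none of these equals any $\mathbf z_j$, and so all $k_j(s)$ are finite.

*Counting.* Write $W_j(s)=\sum_{s'\le s}k_j(s')$. Give a transcript up to time $s$ the weight

$$\prod_j2^{W_j(s)}\,2^{-n\ell_j(s)},$$

and let $Z_s$ be the total weight of the transcripts that can occur, with $Z_0=1$. A transcript confines each $\mathbf z_j$ to a cube of volume $2^{-n\ell_j(s)}$. Its probability is thus at most $\prod_j2^{-n\ell_j(s)}$, and

$$E\,2^{\sum_jW_j(s)}\le Z_s.$$

Fix a transcript up to time $s-1$. Let $N_j$ be the number of particles at time $s$ in $Q_0^+(\mathbf z_j)$. These $K$ cubes are nonrandom and disjoint, so $\sum_jN_j\le M$. Consider the possible next entries for index $j$.

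- For $k=0$ there are at most $2^{nP}$ cubes, and each multiplies the weight by $2^{-nP}$.
- For $k\ge1$ there are at most $3^nN_j$ cubes, because the tripled cube must contain one of those $N_j$ particles. Each multiplies the weight by $2^k2^{-n(P+Gk)}$.

The multipliers for index $j$ therefore sum to at most $1+\alpha N_j$, where, using $G\ge2$,

$$\alpha=3^n2^{-nP}\sum_{k\ge1}(2^{1-nG})^k\le4\cdot3^n2^{-n(P+G)}\le4\Big(\frac{36}{\kappa\mu}\Big)^n.$$

Since $\prod_j(1+\alpha N_j)\le e^{\alpha M}$, we obtain $Z_s\le e^{\alpha M}Z_{s-1}$. Jensen's inequality then gives $E\sum_jW_j(t)\le\alpha Mt/\ln2$.

*Conclusion.* The costs do not depend on $J$, so $EW_J(t)\le\alpha Mt/(K\ln2)$. By Markov's inequality,

$$\operatorname{Prob}\{GW_J(t)\ge t/2\}\le\frac{2G\alpha M}{K\ln2}.$$

This is at most the right-hand side of (9), because $G\le\log_2\kappa$ and $8/\ln2<12$. On the complementary event, $\ell_J(t)<Pt+t/2$. In the original coordinates, (17) then gives

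$$e_t>\Delta L^t2^{-\ell_J(t)-G}\ge\frac\Delta\kappa\Big(\frac{\sqrt2L}\mu\Big)^t.$$

Averaging over the seed proves (9).

**Part (iii).** Draw $\boldsymbol\xi$ uniformly from the unit ball. For $\tau>0$, take

$$a_s(\mathbf x)=L\mathbf x,\qquad \mathbf x_{s,o}=D_s\boldsymbol\xi,\qquad c_s(\mathbf x)=\min\{1,\|\mathbf x-\mathbf x_{s,o}\|/\tau\}.$$

Assumption 1 holds. Consider the run with the same seed in which every reported cost equals $1$. Its particles are independent of $\boldsymbol\xi$. They agree with the true particles up to time $t$, unless one of them falls within $\tau$ of $\mathbf x_{s,o}$ at some time $s<t$. Hence

$$\operatorname{Prob}\{e_t\le\varepsilon\}\le M_t(\varepsilon/D_t)^n+\sum_{s<t}M_s(\tau/D_s)^n.$$

For small $\tau$, the sum is at most $\gamma$. $\square$

## D. PROOF OF PROPOSITION 4

**Part (i).** Proposition 3(i) gives $M^*_{\rm ind}\ge\ln(1/\delta)/(-\ln(1-\theta))$ for $\theta<1$. This is the lower bound in (10).

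For the upper bound, fix $q$ and take $M=\lceil(1-2/q)^{-n-2}K(A/\varepsilon)^n\ln(1/\delta)\rceil$. The first term of (8) is at most $\delta^{q/(q-2)}<\delta$. The second tends to zero as $\varepsilon\to0$, and the third as $t\to\infty$. This $M$ therefore suffices for all small $\varepsilon$. Now let $q\to\infty$.

**Part (ii).** In the maximum norm, $N(s)\le\lceil1/s\rceil^n$. Propositions 2(ii) and 3(i) give, for every $q\ge3$ and $\delta\in[0,1)$,

$$(1-\delta)K\Big(\frac A\varepsilon\Big)^n\le M^*(\varepsilon,\delta)\le2K(6\Lambda q^2)^n+K\Big\lceil\frac{A}{(1-1/q)\varepsilon}\Big\rceil^n.\tag{18}$$

Set $\delta=0$, let $\varepsilon\to0$, and then let $q\to\infty$.

**Part (iii).** The upper bound follows from (18) with $q=3$ and $\Lambda\le3\kappa L$. For the lower bound, take $\mu=L$ in (9). The radius there exceeds $\varepsilon$ for all large $t$, so

$$M^*(\varepsilon,\delta)\ge\frac{(1-\delta)K}{12\log_2\kappa}\Big(\frac{\kappa L}{36}\Big)^n.$$

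Combining this with (18) and $H\le37\max\{A/\varepsilon,\kappa L/36\}$ gives (11). $\square$
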